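# Exogenous MDPs under Arbitrary Feedback: Minimax Regret and a Dichotomy for Markov Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exo-MDP, known dynamics are driven by a random exogenous state whose law must be learned. Wan, Sinclair, Shah and Wainwright found the worst-case regret when this state is i.i.d. and either observed or hidden, and asked what happens in between. We treat every *feedback structure*, meaning every family of partitions through which the exogenous state may be seen, provided that seeing nothing is one of the possibilities. For i.i.d. exogenous states, the minimax regret over $K$ episodes of horizon $H$ is $\tilde\Theta(H\mathfrak S(H,K))$, up to an additive term polylogarithmic in $K$. Here $\mathfrak S$ is an explicit quantity defined without reference to dynamics. For large $K$, censored sales give the rate $H\sqrt K$ with one product and $H^{3/2}\sqrt K$ with two or more, while accept/reject feedback gives $H^{7/6}K^{2/3}$. For Markov exogenous states, we prove a dichotomy. If each partition has at most one cell that is not a singleton, regret $\tilde O(H^4d^2\sqrt K)$ is attainable for every chain on $d$ states. For every other feedback structure, learning can require $2^{\Omega(H)}$ episodes.

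## 1. Introduction

Reinforcement learning in operations must usually work with few trajectories and very large state spaces. What makes this possible is that the rules of the system are known. The only unknown is the law of an outside input, such as demand or willingness to pay, which the decision maker cannot influence. Exogenous Markov decision processes (Exo-MDPs) formalize this situation (Powell 2022, Sinclair et al. 2023).

Wan et al. (2024) showed that for i.i.d. inputs of effective dimension $r$, the minimax regret is $\tilde\Theta(H\sqrt{rK})$ if the input is observed and $\tilde\Theta(Hr\sqrt K)$ if it is not. They left intermediate forms of observation open. Their extension to Markov inputs requires full observation.

**An example.** A store with stock $y$ and demand $x$ records the sales $\min\{x,y\}$. A store with several products records this minimum coordinatewise. A seller who posts a price $y$ records only whether the valuation $x$ is at least $y$. All three fall under the bound $Hr\sqrt K$, although they learn very different things from a customer. If the inputs are correlated over time, the bound covers none of them.

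This paper addresses two questions.

1. *What is the minimax regret under a given form of feedback?*
2. *Which forms of feedback still allow efficient learning when the input is Markov?*

### 1.1. Contributions

| Input | Feedback | Minimax regret | Result |
|---|---|---|---|
| i.i.d. | arbitrary | $\tilde\Theta(H\mathfrak S(H,K))$ | Theorems 1, 2 |
| i.i.d. | sales of $k$ products, demands at most $n$ | $\tilde\Theta\big(H\sqrt{\min\{H,n^{k-1}\}K}\big)$ | Proposition 2 |
| i.i.d. | accept/reject at $n$ prices | $\tilde\Theta\big(\min\{H\sqrt{nK},H^{7/6}K^{2/3}\}\big)$ | Proposition 3 |
| Markov | censoring | $\tilde O(H^4d^2\sqrt K)$ | Theorem 4 |
| Markov | anything else | $\Omega\big(H\min\{K,2^{H/8}\sqrt K\}\big)$ | Theorem 3 |

*Table 1. Worst-case regret over systems with the given feedback. The i.i.d. rows omit the additive term of Theorem 2 and suppress logarithms of the numbers of states and actions. The number $k$ is fixed.*

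**Independent exogenous states: the minimax regret.** We introduce the *star modulus* $\mathfrak S(H,K)$ of a feedback structure and show that it determines the regret, including its dependence on the horizon. Neither the effective dimension nor the one-stage problem determines this dependence. For instance, one and two censored products are equally hard when $H=1$, up to logarithms, but differ by a factor $\sqrt H$ in general.

**Markov exogenous states: a dichotomy.** Call an observation *censoring* if it either reveals the exogenous state or reports that it lies in one hidden set. The hidden set may depend arbitrarily on the endogenous state and the action. We show that censoring is exactly the feedback under which all Exo-MDPs can be learned from polynomially many episodes. No mixing, identifiability or revealing condition is needed.

**Paper organization.** Sections 2 and 3 cover related work and the model. Section 4 defines the star modulus. Sections 5 and 6 treat independent and Markov inputs, and Section 7 evaluates the modulus in applications. Longer proofs are in the appendices.

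**Notation.** The letters $c,C$ denote positive universal constants. We write $\mathrm{TV}$ for total variation and $D(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. The function $D$ is jointly convex, $\sqrt D$ is a metric, $D\le \mathrm{TV}\le\sqrt{2D}$, and $D\le\frac12\chi^2$. For a function $F$ with $|F|\le B$,

$$\mathbb E_Q|F|\le 2\mathbb E_P|F|+4BD(P,Q),\tag{1}$$

$$|\mathbb E_QF-\mathbb E_PF|\le\sqrt{8D(P,Q)\,\mathbb E_PF^2}+2BD(P,Q).\tag{2}$$

These follow from $Q\le 2P+2(\sqrt Q-\sqrt P)^2$ and $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$.

## 2. Related Work

**MDPs with exogenous states.** The closest work is Wan et al. (2024). Both of our lower bounds use their device of repeating a reward until the episode ends. Their hard instances have exponentially many actions in $r$, so they are consistent with our bounds. Liang et al. (2026), Maran et al. (2026) and Pla et al. (2026) obtain further guarantees for observed exogenous states.

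**Structured feedback.** Dann et al. (2020) study feedback graphs, and Zhang et al. (2025) study information orders on a policy class. Both describe feedback through a relation saying which choices inform about which others. Han et al. (2026) find optimal rates for single-product lost-sales control by using its cost structure. Kleinberg and Leighton (2003) established the exponent $2/3$ for posted prices without dynamics.

**General complexity measures.** The star modulus is a horizon-dependent relative of the star number (Hanneke and Yang 2015, Foster et al. 2021b) and of the Hellinger modulus of Donoho and Liu (1991). The decision-estimation coefficient (Foster et al. 2021a) applies more generally, but its upper and lower bounds differ by an estimation term, which here grows with $r$. Aggregating models into convex sets to reduce such terms appears there and in Liu et al. (2025).

Our estimator builds on the Le Cam–Birgé tests between convex sets (Le Cam 1986). Our algorithm also uses policy elimination with a logarithmic design (Zhang et al. 2022), reference value functions (Sidford et al. 2018), and the law of total variance (Azar et al. 2017).

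**Partially observed MDPs.** Theorem 4 uses the optimistic maximum-likelihood algorithm of Liu et al. (2022), whose analysis assumes that observations are revealing. Lemma 1 replaces that assumption. Chen et al. (2023) allow observations to go missing at random, whereas censoring depends on the hidden value. Hiding a parity in a Markov chain is a known source of computational hardness (Mossel and Roch 2006). We use it for a statistical lower bound.

## 3. Formal Setup

### 3.1. Exo-MDPs and Feedback Structures

An Exo-MDP has finite sets $\mathcal S$, $\mathcal A$ and $\mathcal X$ of endogenous states, actions and exogenous states, with $d=|\mathcal X|$. It starts at a fixed state $s_1$ and evolves for $h=1,\dots,H$ through known functions:

$$S_{h+1}=f(S_h,A_h,X_h),\qquad R_h=g(S_h,A_h,X_h)\in[0,1].$$

A *channel* is a map $e$ from $\mathcal X$ onto a set $\mathcal O_e$, and its fibers are its *cells*. The *blank* channel has one cell. A *feedback structure* is a finite family $\mathcal E$ of channels. We put $M=\sum_{e\in\mathcal E}|\mathcal O_e|$.

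The Exo-MDP has *feedback in* $\mathcal E$ if each pair $(s,a)$ has a known channel $e\in\mathcal E$, and $f(s,a,x)$ and $g(s,a,x)$ depend on $x$ only through $e(x)$. After acting, the agent observes $O_h=e_h(X_h)$, where $e_h$ is the channel of $(S_h,A_h)$. The two regimes of Wan et al. correspond to $e(x)=x$ and to $e(x)=(f(s,a,x),g(s,a,x))$.

### 3.2. Exogenous Dynamics and Performance Objective

The exogenous process does not depend on the actions and is drawn afresh in each episode. We consider two cases.

- **Independent.** The $X_h$ are i.i.d. with unknown law $p$ in a known closed convex set $\mathcal P$. By default, $\mathcal P$ is the whole simplex.
- **Markov.** The $X_h$ form a Markov chain with unknown initial law and unknown transition matrices $T_1,\dots,T_{H-1}$.

A policy chooses actions from the observations of the current episode. With $J(\pi)$ its expected total reward,

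$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi J(\pi)-J(\pi^k)\Big).$$

Thus the benchmark knows the exogenous law but receives the same feedback as the learner.

### 3.3. Modeling Assumptions

The lower bounds assume that $\mathcal E$ contains the blank channel, as happens with an empty shelf or an idle server. The upper bounds do not need this. Our rates concern the hardest system with a given feedback structure, and particular cost functions can be easier. We make no claim of computational efficiency.

## 4. The Star Modulus of a Feedback Structure

Let $p_e$ be the law of $e(X)$ when $X\sim p$, and let $D_e(p,q)=D(p_e,q_e)$. For $u:\mathcal O_e\to[0,1]$, let $p(u)$ and $\mathrm{Var}_p(u)$ be its mean and variance under $p_e$.

**Definition 1.** A *star* of size $m$, integer length $L\ge1$ and margin $\delta\in(0,1]$ consists of a center $p\in\mathcal P$ and $m$ triples $(e_i,u_i,q_i)$, with repetitions allowed. Here $e_i\in\mathcal E$, $u_i:\mathcal O_{e_i}\to[0,1]$ and $q_i\in\mathcal P$, and for every $i$,

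$$L\,\mathrm{Var}_p(u_i)\le1,\qquad L\big(q_i(u_i)-p(u_i)\big)\ge\delta,\qquad L\sum_{j=1}^mD_{e_j}(p,q_i)\le1.$$

The *star modulus* $\mathfrak S(H,K)$ is the supremum of $m\delta$ over stars with $m\le K$ and $L\le H$. It is zero if there is no star.

Using channel $e_i$ for $L$ stages supports a bet of bounded variance whose value rises by $\delta$ under $q_i$. Yet trying all $m$ bets gives only bounded evidence about each $q_i$.

We often *shrink by* $t\in(0,1]$, replacing each $q_i$ by $p+t(q_i-p)$. This multiplies the margin by $t$ and, by convexity, multiplies each $D_e(p,q_i)$ by at most $t$. Also, (2) applied to $u_i-p(u_i)$ shows that every star satisfies

$$\delta\le5\sqrt{L\,D_{e_i}(p,q_i)}\quad\text{for all }i.\tag{3}$$

**Proposition 1.** *If $\mathcal E$ is a union of $w$ chains under refinement of partitions, then $\mathfrak S(H,K)\le5\sqrt{wK}$. If $\mathcal P$ is the simplex and some channel is not blank, then $\mathfrak S(H,K)\ge\sqrt K/2$.*

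*Proof.* In any star, one chain contains at least $m/w$ of the $e_j$. Let $e_i$ be the coarsest of these. Data processing gives $LD_{e_i}(p,q_i)\le w/m$, and (3) gives the first claim. For the second, let $p$ be uniform on two states that some channel separates. Move mass $1/(2\sqrt K)$ from one to the other, and repeat the resulting triple $K$ times with $L=1$. ∎

## 5. Learning with Independent Exogenous States

### 5.1. Lower Bound on Regret

**Theorem 1.** *Suppose that $\mathcal E$ contains the blank channel and $\mathfrak S(H,K)\ge1$. There is an Exo-MDP with feedback in $\mathcal E$, at most $K+1$ actions and $O(H^4K^2)$ states, on which every algorithm has*

$$\sup_{p\in\mathcal P}\mathbb E[\mathrm{Regret}(K)]\ge c\,H\,\mathfrak S(H,K).$$

The agent chooses between the bets of a star and a safe action that is slightly better under the center. A stopped random walk converts each bet into a bounded reward. Appendix A gives the proof.

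### 5.2. Sample Efficient Algorithm

**Theorem 2.** *Let $\ell=\log(3|\mathcal S||\mathcal A|HKM)$. For every Exo-MDP with feedback in $\mathcal E$, there is an algorithm such that, for all $p\in\mathcal P$,*

$$\mathbb E[\mathrm{Regret}(K)]\le C\ell^5\big(H\,\mathfrak S(H,K)+H^6M\big).$$

The two theorems match up to logarithms whenever $\mathfrak S(H,K)\ge H^5M$. For the simplex, Proposition 1 shows that this holds for every nontrivial feedback structure once $K\ge4H^{10}M^2$.

The algorithm halves its error in each phase. It first locates every $p_e$ coarsely, which accounts for the additive term. It then estimates only the Bellman backups of the previous phase's value function. These can be estimated with a confidence radius that is logarithmic, instead of proportional to the dimension. If the resulting intervals were wide on the channels actually used, they would exhibit a large star. Appendix B gives the algorithm and the proof.

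## 6. Learning with Markov Exogenous States

**Definition 2.** A channel is *censoring* if at most one of its cells has more than one element.

The blank channel, full observation, and single-product sales $\min\{x,y\}$ are all censoring.

### 6.1. Lower Bound on Regret

**Theorem 3.** *Suppose that $\mathcal E$ contains the blank channel and a channel that is not censoring. For each $H\ge4$ there is an Exo-MDP with feedback in $\mathcal E$, two actions and $O(H^2)$ states with the following property. For every $K$ and every algorithm, some Markov chain gives*

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac H{64}\min\Big\{K,\sqrt{2^{\lfloor H/4\rfloor}K}\Big\}.$$

*Proof.* Choose two states from each of two cells of the non-censoring channel. Label them $(a,b)\in\{0,1\}^2$ so that the channel reveals only $a$. Let $n=\lfloor H/4\rfloor$.

During the first $2n$ stages, the agent may look through this channel at most $n$ times, and otherwise sees nothing. At stage $2n+1$ it always looks. If that bit equals the parity of the bits it saw earlier, it earns $1$ at this and every later stage. All other rewards are zero, and later channels are blank. The endogenous state stores the stage, the number of looks and one bit.

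For each $n$-element set $Z\subset\{1,\dots,2n\}$, define a chain as follows. The bits $a_1,\dots,a_{2n}$ are independent and uniform, and $b_h$ is the parity of $\{a_t:t\in Z,\ t\le h\}$. The bit $a_{2n+1}$ equals $b_{2n}$ with probability $\frac12+\epsilon$.

Unless the agent looks at exactly $Z$, it misses a bit of the parity, and $a_{2n+1}$ is uniform given its observations. Each such episode costs at least $\epsilon H/2$.

Let $N=\binom{2n}n\ge2^n$ and $\epsilon=\frac18\min\{1,\sqrt{N/K}\}$. Consider the reference law under which all observed bits are independent and uniform. Under it, some $Z$ is the set of looks in at most $K/N$ episodes in expectation. The KL divergence from the reference law to the law under this $Z$ is at most $4\epsilon^2K/N$. By Pinsker's inequality, the expected number of such episodes under $Z$ is at most $K/N+K\sqrt{2\epsilon^2K/N}\le3K/4$. The regret is therefore at least $\epsilon HK/8$. ∎

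### 6.2. Sample Efficient Algorithm

**Theorem 4.** *Suppose that every channel in $\mathcal E$ is censoring. For every Exo-MDP with feedback in $\mathcal E$, there is an algorithm such that, for every Markov chain on $\mathcal X$,*

$$\mathbb E[\mathrm{Regret}(K)]\le C\,H^4d^2\sqrt K\,\log(3dHK).$$

The bound does not depend on $\mathcal S$, $\mathcal A$ or the number of channels. The difficulty is that a run of censored observations can follow exponentially many sequences of hidden sets. Each has a probability that is a different high-degree polynomial in the transition matrices. The next lemma shows that all these polynomials are controlled by a linear function of the multi-step transition probabilities.

For a chain $q$, let $G^q_{0,t}$ be the law of $X_t$, written as a row vector, and let $G^q_{s,t}=T^q_s\cdots T^q_{t-1}$ for $1\le s<t$. The array $G_t^q=(G^q_{s,t})_{0\le s<t}$ has at most $Hd$ rows, each a probability vector. Let $\mathbb P_q^\pi$ be the law of the observations in one episode.

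**Lemma 1.** *Suppose that all channels are censoring. For every chain $p$ and deterministic policy $\pi$, there are seminorms $N_1,\dots,N_H$, with $N_t(w)\le2H\sqrt d\,\|w\|_2$, such that every chain $q$ satisfies*

$$\frac1{4H}\max_tN_t(G_t^q-G_t^p)\ \le\ \mathrm{TV}(\mathbb P_q^\pi,\mathbb P_p^\pi)\ \le\ \sum_{t=1}^HN_t(G_t^q-G_t^p).$$

*Proof.* An observation history $\sigma=(o_1,\dots,o_{t-1})$ determines the next channel. Let $\bot$ be its output on a largest cell, and let $B(\sigma)$ be the complement of that cell. States in $B(\sigma)$ are revealed exactly. For a row vector $v$, put $\|v\|_\sigma=\sum_{x\in B(\sigma)}|v(x)|$.

For each output $o$, let $\Lambda_o$ be the diagonal indicator matrix of its cell, and let $R_o=\Lambda_o-\mathbf 1\{o=\bot\}I$. Every $R_o$ vanishes outside $B(\sigma)$, and

$$\sum_o\|v\Lambda_o\|_1=\|v\|_1,\qquad\sum_o\|vR_o\|_1=2\|v\|_\sigma.\tag{4}$$

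Let $\alpha_t^q(\sigma)$ be the vector of joint probabilities of the history $\sigma$ and the value of $X_t$. With the convention $T_H=I$, we have $\alpha^q_{t+1}(\sigma o)=\alpha_t^q(\sigma)\Lambda_oT_t^q$. Define a hybrid of the two chains by

$$\phi_1=\alpha_1^q,\qquad\phi_{t+1}(\sigma o)=\big(\mathbf 1\{o=\bot\}\phi_t(\sigma)+\alpha_t^p(\sigma)R_o\big)T_t^q.$$

Unrolling this recursion gives

$$\phi_t(\sigma)=\sum_{s=0}^{t-1}\mathbf 1\{o_{s+1}=\dots=o_{t-1}=\bot\}\,\gamma_s\,G^q_{s,t},$$

where $\gamma_0=1$ and $\gamma_s=\alpha_s^p(o_1,\dots,o_{s-1})R_{o_s}$. So $\phi_t$ is linear in $G_t^q$, with coefficients that do not depend on $q$, and it equals $\alpha_t^p$ when $q=p$. Hence

$$n_t:=\sum_\sigma\|\phi_t(\sigma)-\alpha_t^p(\sigma)\|_\sigma$$

is a seminorm $N_t$ evaluated at $G_t^q-G_t^p$. By (4), the coefficients have total absolute value at most $2$ for each $s$. This gives $N_t(w)\le2H\sqrt d\|w\|_2$.

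Now let $y_t=\alpha_t^q-\phi_t$ and $Y_t=\sum_\sigma\|y_t(\sigma)\|_1$, so that $Y_1=0$. The recursion for $y$ can be written in two ways, with the right sides evaluated at $\sigma$:

$$y_{t+1}(\sigma o)=\big(y_t\Lambda_o+(\phi_t-\alpha_t^p)R_o\big)T_t^q=\big(\mathbf 1\{o=\bot\}y_t+(\alpha_t^q-\alpha_t^p)R_o\big)T_t^q.$$

The first form and (4) give $Y_{t+1}\le Y_t+2n_t$. By induction on $t$, the entries of $\phi_t(\sigma)$ and of $\alpha_t^p(\sigma)$ have the same sum. Therefore the entries of $y_{H+1}(\sigma)$ sum to $\mathbb P_q^\pi(\sigma)-\mathbb P_p^\pi(\sigma)$, and $2\mathrm{TV}\le Y_{H+1}\le2\sum_tn_t$.

The second form gives $Y_{t+1}\le Y_t+2\Delta_t$, where $\Delta_t=\sum_\sigma\|\alpha_t^q(\sigma)-\alpha_t^p(\sigma)\|_\sigma$. For $x\in B(\sigma)$, the entry $\alpha_t(\sigma)(x)$ is the probability of an observation history of length $t$. Hence $\Delta_t\le2\mathrm{TV}$, and $n_t\le\Delta_t+Y_t\le4H\,\mathrm{TV}$. ∎

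Given Lemma 1, Theorem 4 follows from optimistic maximum likelihood; see Appendix C.

**Remark.** The chains in Theorem 3 depend on the stage. If two cells each have at least $2H$ elements, the stage can be stored in the exogenous state, and the chains become time-homogeneous. Also, Theorem 4 fails for second-order chains, even when the only channels are blank and full observation. To see this, emit $a_h$ and $b_h$ at alternate stages and forbid looking at the $b_h$.

## 7. Case Studies: Inventory Control and Pricing

Here the inputs are independent and $\mathcal P$ is the simplex. The proofs are in Appendix D.

**Proposition 2 (censored sales).** *Fix $k\ge1$. Let $\mathcal X=\{0,\dots,n\}^k$, and let $\mathcal E$ consist of the coordinatewise minima $e_y(x)=\min\{x,y\}$ for $y\in\mathcal X$. Up to factors depending only on $k$ and a factor $\sqrt{\log(3HK)}$,*

$$\mathfrak S(H,K)\asymp\sqrt{K\min\{K,H,n^{k-1}\}}.$$

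With one product, the leading term of the regret is $\tilde\Theta(H\sqrt K)$, so censoring costs only logarithmic factors. With two or more products and $n\ge H$, it is $\tilde\Theta(H^{3/2}\sqrt K)$. The upper bounds allow lead times, shared capacities and arbitrary correlation between products. The effective dimension of these systems can be as large as $(n+1)^k$.

**Proposition 3 (posted prices).** *Let $\mathcal X=\{0,\dots,n\}$, and let $\mathcal E$ consist of $e_y(x)=\mathbf 1\{x\ge y\}$ for $y\in\mathcal X$. Up to universal constants,*

$$\mathfrak S(H,K)\asymp\sqrt{K\min\{K,n,(HK)^{1/3}\}}.$$

Here $M=2n+1$. For $n=\lceil(HK)^{1/3}\rceil$ and $K\ge H^{16}$, the additive term is dominated, and the minimax regret is $\tilde\Theta(H^{7/6}K^{2/3})$.

Under Markov inputs, single-product sales fall under Theorem 4. Sales of two or more products, and posted prices with $n\ge3$, fall under Theorem 3.

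## 8. Conclusion and Future Work

For independent inputs, the star modulus determines the leading term of the minimax regret. For Markov inputs, censoring is the boundary between polynomial and exponential sample complexity. We have not determined the best additive term in Theorem 2 or the best exponents in Theorem 4. The classification of Markov feedback structures without the blank channel also remains open.

## Appendix A. Proof of Theorem 1

Take a star with $m\delta\ge\mathfrak S(H,K)/2$, so that $\delta\ge1/(2K)$. Round each $u_i$ down to a multiple of $\delta/(4L)$, and then shrink by $t=1/400$. Afterwards,

$$L\mathrm{Var}_p(u_i)\le2,\qquad q_i(u_i)-p(u_i)\ge\frac{3t\delta}{4L},\qquad L\sum_jD_{e_j}(p,q_i)\le t,\qquad p\le2q_i.$$

By Markov's inequality, the set $B=\{j:L\sum_iD_{e_j}(p,q_i)\le2t\}$ has at least $m/2$ elements.

**The instance.** Only the first action of an episode matters. Let $L'=\lceil L/2\rceil$. Action $i\in B$ uses channel $e_i$ for $L'$ stages and the blank channel afterwards. Let

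$$Z_h=\sum_{s\le h}\big(u_i(O_s)-p(u_i)\big),$$

and let $\sigma$ be the first $h$ with $|Z_h|\ge3$, or $L'$ if that is earlier. Then $|Z_\sigma|\le4$. The action pays $\frac12+Z_\sigma/8$ at each of the stages $L',\dots,H$, of which there are at least $H/2$. A *safe* action is blank throughout and pays $\frac12+\gamma$ at the same stages, where $\gamma=3t\delta/256$. Earlier rewards are zero.

The state records the action, the stage, the number of summands and the sum of the rounded values. This needs $O(H^4K^2)$ states.

**Values.** Under $p$, we have $\mathbb EZ_\sigma=0$. Each episode without the safe action therefore costs at least $\gamma H/2$.

Kolmogorov's inequality gives $\mathbb P_p(\sigma<L')\le2/9$. The laws of the $L'$ observations of action $i$ under $p$ and $q_i$ differ by at most $\sqrt{2t}$ in total variation, so $\mathbb P_{q_i}(\sigma=L')\ge1/2$. Wald's identity gives

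$$\mathbb E_{q_i}Z_\sigma\ge\frac{3t\delta}{4L}\cdot\frac L4=16\gamma.$$

Under $q_i$, each safe episode therefore costs at least $\gamma H/2$.

**Information.** If $P\le2Q$, then $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q\le12D(P,Q)$. Consider the KL divergence from the law of the first $m$ episodes under $p$ to their law under $q_i$. By the chain rule and the definition of $B$, these divergences sum over $i\in B$ to at most $24tm$. One of them is at most $48t$, so by Pinsker's inequality the two laws are within $1/4$ in total variation.

The expected regrets under $p$ and under this $q_i$ then sum to at least $\frac34m\cdot\gamma H/2$, which is at least $cH\mathfrak S(H,K)$. ∎

## Appendix B. Proof of Theorem 2

Write $\mathfrak S=\mathfrak S(H,K)$.

### B.1. Estimating a Finite List of Means

**Lemma 2.** *Let $\mathcal Q$ be a known closed convex set of laws that contains $p$. Fix channels $e_1,\dots,e_{2n}$, and observe independent $O_i\sim p_{e_i}$. Fix a finite set $\mathcal U$ of functions $\mathcal X\to[0,1]$ and numbers $\xi,\eta\in(0,1)$. Put $W=|\mathcal U|\lceil1/\xi\rceil$.*

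*There is a procedure that returns $\hat p\in\mathcal Q$ and a uniformly distributed $n$-element set $I\subset\{1,\dots,2n\}$ with the following property. With probability at least $1-2\eta$, for every $u\in\mathcal U$ some $q\in\mathcal Q$ satisfies*

$$|q(u)-p(u)|\le\xi,\qquad\sum_{i\in I}D_{e_i}(\hat p,q)\le\beta:=8\log(W/\eta)+8.$$

*Proof.* For each $u$, cover $\mathcal Q$ by at most $\lceil1/\xi\rceil$ nonempty closed convex slabs, on each of which $q(u)$ varies by at most $\xi$. Denote all these slabs by $\mathcal Q_j$.

Replace each observation, independently with probability $1/n$, by a uniform symbol of its alphabet. The resulting laws $\tilde q_e$ are strictly positive and affine in $q$. Read $n$ of the observations in uniformly random order, and let $I$ index the rest.

Start with weights $\lambda_j=1$. Before the $t$-th reading, let $A_t(q,q')$ be the average of $1-D(\tilde q_{e_i},\tilde q'_{e_i})$ over the unread $i$. Choose $p_t\in\mathcal Q$ and $q_{t,j}\in\mathcal Q_j$ jointly to maximize $\sum_j\lambda_jA_t(p_t,q_{t,j})$, and put $a_{t,j}=A_t(p_t,q_{t,j})\le1$. On reading symbol $o$ from channel $e$, multiply $\lambda_j$ by

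$$Y_{t,j}=\sqrt{\tilde q_{t,j,e}(o)/\tilde p_{t,e}(o)}.$$

Differentiate the objective as $p_t$ moves toward $p$, and, when $p\in\mathcal Q_j$, as $q_{t,j}$ moves toward $p$. Optimality gives, conditionally on the past,

$$\sum_j\lambda_j\mathbb EY_{t,j}\le\sum_j\lambda_ja_{t,j}\le\sum_j\lambda_j,\qquad\mathbb E[1/Y_{t,j}]\le a_{t,j}\le e^{-(1-a_{t,j})}.$$

So $\sum_j\lambda_j$ is a supermartingale. The same holds for $\lambda_j^{-1}\exp\big(\sum_t(1-a_{t,j})\big)$ whenever $p\in\mathcal Q_j$. By Markov's inequality and a union bound, with probability at least $1-2\eta$ all these processes end below $W/\eta$. In that case $\sum_t(1-a_{t,j})\le2\log(W/\eta)$ whenever $p\in\mathcal Q_j$.

Let $\hat p$ and $q_j\in\mathcal Q_j$ be the averages over $t$ of $p_t$ and $q_{t,j}$. The unread set always contains $I$ and has at most $2n$ elements. Joint convexity therefore bounds the smoothed version of $\sum_{i\in I}D_{e_i}(\hat p,q_j)$ by $4\log(W/\eta)$. Smoothing moves each law by at most $1/n$ in $D$. Hence each unsmoothed term is at most twice the smoothed term plus $8/n$. ∎

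### B.2. Wide Intervals Produce a Star

Fix $\hat p\in\mathcal P$, integers $N(e)\ge0$, and numbers $\beta\ge1$ and $\tau\in(0,1]$. Let

$$\mathcal B=\Big\{q\in\mathcal P:\sum_eN(e)D_e(\hat p,q)\le\beta\Big\}.$$

Consider the pairs $q\in\mathcal B$ and $u:\mathcal O_e\to[0,1]$ with $q(u)-\hat p(u)\ge\tau(\mathrm{Var}_{\hat p}(u)+1/H)$. Let $\omega(e)$ be the largest value of $q(u)-\hat p(u)$ among them, or $0$ if there are none. Considering both $u$ and $1-u$, we get

$$|q(u)-\hat p(u)|\le\omega(e)+\tau\big(\mathrm{Var}_{\hat p}(u)+1/H\big)\quad\text{for all }q\in\mathcal B,\ u:\mathcal O_e\to[0,1].\tag{5}$$

**Lemma 3.** *If $\tau K>4\beta\mathfrak S$, then $\sum_eN(e)\omega(e)\le2\beta\mathfrak S\log_2(2H/\tau)+M$.*

*Proof.* For $w=1,\frac12,\frac14,\dots$, let $E_w=\{e:w/2<\omega(e)\le w\}$. This set is empty unless $w\ge\tau/H$. For such $w$, put $L=\max\{1,\lfloor\tau/w\rfloor\}$. Then $L\le H$ and $\tau/2\le Lw\le1$.

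For $e\in E_w$, a maximizing pair $(q,u)$ has $\mathrm{Var}_{\hat p}(u)\le\min\{1,w/\tau\}\le1/L$. List the triple $(e,u,q)$ exactly $\lfloor N(e)/L\rfloor$ times, and let $m$ be the total length of the list. Shrinking by $1/\beta$ produces a star with center $\hat p$ and margin $Lw/(2\beta)$.

If $m>K$, then $K$ of its entries would give $\mathfrak S\ge K\tau/(4\beta)$, contrary to the hypothesis. So $m\le K$ and $mLw\le2\beta\mathfrak S$. It follows that

$$\sum_{e\in E_w}N(e)\omega(e)\le(m+|E_w|)Lw\le2\beta\mathfrak S+|E_w|.$$

Summing over $w$ proves the lemma. ∎

### B.3. The Algorithm and Its Analysis

Divide rewards by $H$, so that returns lie in $[0,1]$. A *model* is any family $P=(P_e)_{e\in\mathcal E}$ of observation laws, and we identify $p$ with $(p_e)$. Policies are mixtures of deterministic Markov policies.

Under model $P$ and policy $\pi$, let $\mathbb P_P^\pi$ be the trajectory law, $J_P(\pi)$ the value, and $\nu_P^\pi(e)$ the expected number of uses of channel $e$. All are affine in $\pi$. Let $\Pi(\epsilon)$ be the set of $\epsilon$-optimal policies under $p$. Switching from $P$ to $P'$ one stage at a time, starting from the last, the triangle and Cauchy–Schwarz inequalities give

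$$D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)\le H\sum_e\nu_P^\pi(e)D(P_e,P'_e).\tag{6}$$

We use three standard concentration bounds.

- The empirical law of $t$ samples from $p_e$ is within $C|\mathcal O_e|\ell/t$ of $p_e$ in $D$ (method of types).
- For adapted variables in $[0,H]$, their sum and the sum of their conditional means are each at most twice the other plus $C_1H\ell$ (multiplicative Chernoff bound for martingales).
- A hypergeometric variable with mean at least $2C_1\ell$ is at least half its mean.

We choose the constants, and $\eta=e^{-C\ell}$ in Lemma 2, so that all uses of these bounds and of Lemma 2 succeed together with probability at least $1-1/K$. We argue on that event. Off it, the algorithm plays arbitrarily whenever a step is undefined, which adds at most $1$ to the expected normalized regret.

Choose a small constant $c_1$, then a small $c_0$, then a large $C_2$. Put $\theta=c_0/(H^2\ell)$.

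**The invariant.** For each channel, let $\mathcal C_e$ be the intersection of the Hellinger confidence balls formed after each sample collected so far in Step 1 below. Let $\mathcal C=\prod_e\mathcal C_e$. This set is convex, decreases over time, and contains $p$. Let $\rho(e)$ be the diameter of $\mathcal C_e$ in $D$. After $t$ samples, $\rho(e)\le\min\{1,C|\mathcal O_e|\ell/t\}$.

A phase of accuracy $\epsilon$ starts with a model $\bar P\in\mathcal C$ such that

$$|J_{\bar P}(\pi)-J_p(\pi)|\le\epsilon/10\quad\text{and}\quad\langle\nu_p^\pi,\rho\rangle\le\theta\epsilon\qquad\text{for all }\pi\in\Pi(\epsilon).\tag{7}$$

This holds trivially for the initial value $\epsilon=H/\theta$. The phase establishes (7) for $\epsilon/2$ with a new model $\hat P$. It plays only policies in the compact convex set

$$\Pi=\{\pi:J_{\bar P}(\pi)\ge\max J_{\bar P}-3\epsilon/4\}.$$

We claim that $\Pi(\epsilon/2)\subseteq\Pi\subseteq\Pi(\epsilon)$. Suppose that some $\pi\in\Pi$ had true suboptimality above $\epsilon$. Mix it with a true optimal policy $\pi^*$ to make the suboptimality exactly $\epsilon$. The mixture has $\bar P$-value at least $J_{\bar P}(\pi^*)-3\epsilon/4$, while (7) puts it at most $J_{\bar P}(\pi^*)-4\epsilon/5$. This contradiction proves the second inclusion. Applying (7) to a $\bar P$-optimal policy now gives $\max J_{\bar P}\le J_p(\pi^*)+\epsilon/10$, and the first inclusion follows.

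By (6) and (7), any two models $P,P'$ in the phase's initial set $\mathcal C$ satisfy

$$D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)\le\zeta:=4H\theta\epsilon\quad\text{for }\pi\in\Pi,\qquad\text{and}\quad H\zeta=4c_0\epsilon/\ell.\tag{8}$$

**Step 1: shrink the confidence set.** For $n_1=\lceil CH^3M\ell^2/(\theta\epsilon)\rceil$ episodes, choose $(\pi,P)\in\Pi\times\mathcal C$ to maximize $\langle\nu_P^\pi,\rho\rangle$, play $\pi$, and update $\mathcal C$. By (1) and (6), the maximum is at most $6H^2\langle\nu_p^\pi,\rho\rangle$.

Consider the sum of the realized values $\rho(e_h)$ during this step. The first $2H$ uses of a channel contribute at most $2H$. For $t>2H$, at least $t/2$ samples precede the episode of its $t$-th use, so that use contributes at most $C|\mathcal O_e|\ell/t$. The sum is thus at most $CHM\ell^2$, and so is the sum of its conditional means, up to the constant.

The maxima are nonincreasing and add up to at most $CH^3M\ell^2$. After this step, therefore, $\langle\nu_p^\pi,\rho\rangle\le\theta\epsilon/2$ for all $\pi\in\Pi$.

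It remains to find $\hat P\in\mathcal C$ with $|J_{\hat P}-J_p|\le\epsilon/20$ on $\Pi$. If $\epsilon\ge1/H$, any $\hat P\in\mathcal C$ works, since (6) bounds the error by $\sqrt{H\theta\epsilon}\le\sqrt{c_0}\,\epsilon$. Assume from now on that $\epsilon<1/H$.

**Step 2: estimate the backups.** Let $\bar V$ be the optimal value function of $\bar P$. For $z=(h,s,a)$, define

$$u_z(x)=g(s,a,x)+\bar V_{h+1}(f(s,a,x))\in[0,1],$$

which is a function of the observation at $(s,a)$. Set

$$\tau=c_1\epsilon,\qquad\xi=\tau/H,\qquad n=\lceil C_2\ell^3(\mathfrak S+HM)/\epsilon\rceil.$$

If $n>K$, the run ends during the first batch below. Otherwise $\epsilon\ge1/K$, Lemma 2 has $\beta=O(\ell)$, and $\tau K>4\beta\mathfrak S$.

Let $U$ be the set of channels $e$ with $\nu_{\bar P}^\pi(e)>0$ for some $\pi\in\Pi$. For $e\notin U$, choose any $\hat P_e\in\mathcal C_e$ and put $\hat\omega(e)=1$. Repeat the following round until $U$ is empty.

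(a) *Design.* Choose $\pi\in\Pi$ to maximize $\sum_{e\in U}\log\nu_{\bar P}^\pi(e)$. First-order optimality gives

$$\sum_{e\in U}\nu_{\bar P}^{\pi'}(e)/\nu_{\bar P}^\pi(e)\le|U|\quad\text{for all }\pi'\in\Pi.\tag{9}$$

(b) *Quotas.* Play $\pi$ for $n$ episodes. Let $N_0(e)$ be the number of uses of $e$ if that number is at least $2C_1H\ell$, and $0$ otherwise. Then

$$N_0(e)/4\le n\nu_p^\pi(e)\le2N_0(e)+5C_1H\ell.$$

(c) *Samples.* Play $\pi$ for $20n$ more episodes. This yields at least $2N_0(e)$ observations from each $e$, and we keep the first $2N_0(e)$. We may generate this batch from an independent i.i.d. sequence for each channel. The kept observations are then initial segments of predetermined length, so Lemma 2 applies to them.

(d) *Estimate.* Apply Lemma 2 with $\mathcal U=\{u_z\}$ and $\mathcal Q=\{q\in\mathcal P:(q_e)\in\mathcal C\}$. Let $N(e)$ be the number of indices in $I$ with channel $e$, so that $N(e)\ge N_0(e)/2$. If there are no samples, take any $\hat p\in\mathcal Q$ and $N=0$. Define $\omega$ as in Section B.2. By (1), (8) and Lemma 3,

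$$\langle\nu_{\bar P}^\pi,\omega\rangle\le\frac2n\sum_e\big(4N(e)+5C_1H\ell\big)\omega(e)+4H\zeta\le\frac{c_1\epsilon}\ell.$$

(e) *Retire.* Remove from $U$ the $\lceil|U|/2\rceil$ channels with the smallest products $\nu_{\bar P}^\pi(e)\omega(e)$. For these channels, set $\hat P_e=\hat p_e$ and $\hat\omega(e)=\omega(e)$.

Each retired product is at most $2c_1\epsilon/(\ell|U|)$, with $|U|$ measured before the removal. By (9), the channels retired in one round contribute at most $2c_1\epsilon/\ell$ to $\langle\nu_{\bar P}^{\pi'},\hat\omega\rangle$, for every $\pi'\in\Pi$. There are at most $3\ell$ rounds, so

$$\langle\nu_{\bar P}^{\pi'},\hat\omega\rangle\le6c_1\epsilon\quad\text{for all }\pi'\in\Pi.\tag{10}$$

By Lemma 2 and (5), every $z$ with channel $e$ satisfies

$$|\hat P(u_z)-p(u_z)|\le\hat\omega(e)+\tau\big(\mathrm{Var}_{\hat P}(u_z)+2/H\big).\tag{11}$$

**Step 3: accuracy of the new model.** Fix $\pi\in\Pi$. For a model $P$, define on trajectories

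$$F_P=\sum_{h=1}^H\big(P(u_{z_h})-\bar V_h(S_h)\big),\qquad z_h=(h,S_h,A_h).$$

Then $|F_P|\le H$. The return equals $\bar V_1(s_1)+F_P+\sum_h\big(u_{z_h}(O_h)-P(u_{z_h})\big)$, and the last sum is a martingale under $P$. Hence

$$J_P(\pi)=\bar V_1(s_1)+\mathbb E_PF_P,\qquad\mathbb E_P\sum_h\mathrm{Var}_P(u_{z_h})\le2+2\mathbb E_PF_P^2.\tag{12}$$

Since $F_{\bar P}\le0$ and $\pi\in\Pi$, we have $\mathbb E_{\bar P}F_{\bar P}^2\le H\epsilon$. For $P$ in the phase's initial set $\mathcal C$, with its initial diameters $\rho$, we have $(F_P-F_{\bar P})^2\le2H\sum_h\rho(e_h)$. By (7), the right side has $p$-expectation at most $2H\theta\epsilon$. Now use (1) and (8) to change measure from $\bar P$ to $p$, and then from $p$ to $P'$. For all $P,P'$ in that set, this gives

$$\mathbb E_{P'}F_P^2\le CH\epsilon\le C.\tag{13}$$

By (12),

$$J_{\hat P}(\pi)-J_p(\pi)=\mathbb E_{\hat P}(F_{\hat P}-F_p)+(\mathbb E_{\hat P}F_p-\mathbb E_pF_p).$$

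By (1), (8) and (10)–(13), the first term has absolute value at most $12c_1\epsilon+4H\zeta+C\tau$. By (2), (8) and (13), the second has absolute value at most $C\sqrt{H\zeta\epsilon}+2H\zeta$. The total is at most $C(c_1+\sqrt{c_0})\epsilon\le\epsilon/20$. This establishes (7) for $\epsilon/2$.

**Regret.** A phase has at most $n_1+63\ell n$ episodes, each with normalized regret at most $\epsilon$. It therefore costs $O\big(\ell^4(\mathfrak S+H^5M)\big)$. A phase with $\epsilon<1/K$ cannot finish, so there are $O(\ell)$ phases. Multiplying by $H$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

Let $p$ be the true chain, and put $W=(dHK+1)^{Hd^2}$ and $\beta=1+\log(WK^2)$. Before episode $k$, let $\mathcal Q_k$ be the set of chains whose log-likelihood on the past episodes is within $\beta$ of the maximum. Choose $q_k\in\mathcal Q_k$ and a deterministic policy $\pi^k$ jointly to maximize $J_{q_k}(\pi^k)$, and play $\pi^k$.

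**Confidence sets.** Round every parameter of a chain $q$ up to a multiple of $1/(dHK)$, obtaining unnormalized weights $q^+$. There are at most $W$ such roundings. The measure $\mathbb P^\pi_{q^+}$ dominates $\mathbb P^\pi_q$ pointwise and has mass at most $e^{1/K}\le1+2/K$. We use the same formula for $D$ on unnormalized measures.

Let $L_j$ be the likelihood ratio of $q^+$ to $p$ in episode $j$. Conditionally on the past,

$$\mathbb EL_j\le e^{1/K},\qquad\mathbb E\sqrt{L_j}\le\exp\big(1/K-D(\mathbb P_{q^+}^{\pi^j},\mathbb P_p^{\pi^j})\big).$$

By Markov's inequality and a union bound, with probability at least $1-2/K$, for all $k$ and $q^+$,

$$\sum_{j<k}\log L_j\le\beta,\qquad\frac12\sum_{j<k}\log L_j+\sum_{j<k}D(\mathbb P_{q^+}^{\pi^j},\mathbb P_p^{\pi^j})\le\beta.$$

The first inequality shows that $p\in\mathcal Q_k$. For $q\in\mathcal Q_k$ we have $\sum_{j<k}\log L_j\ge-\beta$, so the second bounds the sum of the distances by $3\beta/2$. Since $D(\mathbb P_{q^+}^\pi,\mathbb P_q^\pi)\le1/K$, it follows that

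$$\sum_{j<k}\mathrm{TV}^2(\mathbb P_{q_k}^{\pi^j},\mathbb P_p^{\pi^j})\le C\beta.\tag{14}$$

**Regret.** Let $N_t^k$ be the seminorms of Lemma 1 for $(p,\pi^k)$. The return is a function of the observations and lies in $[0,H]$. Optimism and Lemma 1 therefore give

$$\mathrm{Regret}(K)\le H\sum_{t=1}^H\sum_{k=1}^K\min\{1,N_t^k(G_t^{q_k}-G_t^p)\}.\tag{15}$$

Fix $t$, and let $w_k=G_t^{q_k}-G_t^p$. This vector has dimension at most $Hd^2$, and $\|w_k\|_2^2\le2Hd$. Choose a supporting functional $a_k$ of the seminorm, so that $\langle a_k,w_k\rangle=N_t^k(w_k)$ and $|\langle a_k,w\rangle|\le N_t^k(w)$ for all $w$. In particular, $\|a_k\|_2\le2H\sqrt d$.

Put $\Sigma_k=I+\sum_{j<k}a_ja_j^\top$. The left inequality of Lemma 1 and (14) give

$$w_k^\top\Sigma_kw_k\le2Hd+\sum_{j<k}N_t^j(w_k)^2\le CH^2\beta.$$

The elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11) gives

$$\sum_k\min\{1,a_k^\top\Sigma_k^{-1}a_k\}\le2\log\det\Sigma_{K+1}\le2Hd^2\log(1+4H^2dK).$$

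By Cauchy–Schwarz and $\beta\le CHd^2\log(3dHK)$, the inner sum in (15) is at most $CH^2d^2\sqrt K\log(3dHK)$. Summing over $t$ and adding $2H$ for the failure event completes the proof. ∎

## Appendix D. Proofs for the Case Studies

### D.1. Proof of Proposition 2

**Upper bound.** The bound $\mathfrak S\le K$ is trivial. The channels form $(n+1)^{k-1}$ chains, so Proposition 1 gives the bound involving $n$.

For the bound involving $H$, take a star and repeat each triple $L$ times. This gives $m'\le HK$ pairs $(y_i,q_i)$ with $\sum_jD_{e_{y_j}}(p,q_i)\le1$. Let $\mathrm{TV}_i$ be the distance between the laws of $e_{y_i}(X)$ under $p$ and $q_i$. Then $m\delta\le\sum_i\mathrm{TV}_i$.

For a set $J$ of coordinates and $v\in\{0,\dots,n\}^J$, let $p(v)$ be the probability that $X_J=v$. Write $v\prec y$ if $v_l<y_l$ for all $l\in J$. Put $T_i^J=\sum_{v\prec y_i}|q_i(v)-p(v)|$, so that $T_i^\emptyset=0$. Inclusion–exclusion over the censored coordinates gives $2\mathrm{TV}_i\le\sum_J2^{|J|}T_i^J$.

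Fix $l\in J$ and let $J'=J\setminus\{l\}$. For $v\prec y_i$ indexed by $J'$, define

$$b_i(v)=\sum_{x<y_{il}}\Big(\sqrt{q_i(v,x)}-\sqrt{p(v,x)}\Big)^2,\qquad R_i(v)=\#\{j:v\prec y_j,\ y_{jl}\ge y_{il}\}.$$

The events $X_J=(v,x)$ with $(v,x)\prec y_j$ are disjoint and observable through $e_{y_j}$. Data processing therefore gives $\sum_vR_i(v)b_i(v)\le2$. Also $\sum_vb_i(v)\le T_i^J$. With $A_i=\sum_{v\prec y_i}p(v)/R_i(v)$, Cauchy–Schwarz gives

$$T_i^J\le\sum_{v\prec y_i}\sqrt{b_i(v)}\Big(2\sqrt{p(v)}+\sqrt{2|q_i(v)-p(v)|}\Big)\le2\sqrt{2A_i}+\sqrt{2T_i^JT_i^{J'}}.$$

Hence $T_i^J\le4\sqrt{2A_i}+2T_i^{J'}$.

For fixed $v$, sort the indices with $v\prec y_i$ by decreasing $y_{il}$. The $t$-th of them has $R_i(v)\ge t$, so $\sum_iA_i\le1+\log m'$. Induction on $|J|$ gives $\sum_iT_i^J=O_k\big(\sqrt{m'(1+\log m')}\big)$, which is the required bound.

**Lower bound.** Among the points of $\mathcal X$ with all coordinates odd, $\Omega_k(n^{k-1})$ have the same coordinate sum. Choose $w$ of them, $y_1,\dots,y_w$, with $w$ as large as possible subject to $w\le\min\{H,K\}$. The cubes $y_i-\{0,1\}^k$ are disjoint. Let $p$ be uniform on their union.

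Let $t=\sqrt{w/K}$. Obtain $q_i$ by multiplying the masses on cube $i$ by $1\pm t$ according to parity, with the plus sign at the lowest vertex. For $j\ne i$, some coordinate has $y_{jl}<y_{il}$. Channel $e_{y_j}$ merges opposite signs along this coordinate, so $D_{e_{y_j}}(p,q_i)=0$. Also $D_{e_{y_i}}(p,q_i)\le t^2/(2w)$.

Let $u_i$ indicate the lowest vertex of cube $i$, which $e_{y_i}$ reveals. Take $L=w$ and repeat each triple $\lfloor K/w\rfloor$ times. This is a star of size at least $K/2$ and margin $2^{-k}t$. ∎

### D.2. Proof of Proposition 3

**Upper bound.** By Proposition 1 and $\mathfrak S\le K$, it suffices to show that $m\delta\le CH^{1/6}K^{2/3}$ for every star.

Let $\varphi_p(y)=\arcsin\sqrt{\mathbb P_p(X\ge y)}$, which is nonincreasing in $y$. With $\Delta=\varphi_q(y)-\varphi_p(y)$, we have

$$D_{e_y}(p,q)=1-\cos\Delta\in[\Delta^2/3,\ \Delta^2/2].$$

By (3), $|\varphi_{q_i}(y_i)-\varphi_p(y_i)|\ge\gamma:=\delta/(4\sqrt L)$ for all $i$.

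Group the indices by the sign of this difference and by the value of $\varphi_p(y_i)$, using intervals of length $\gamma/2$. There are at most $8/\gamma$ groups, so one has at least $m\gamma/8$ members. In that group, choose $i$ with the largest $y_i$ if the sign is positive and the smallest otherwise. By monotonicity, $|\varphi_{q_i}(y_j)-\varphi_p(y_j)|\ge\gamma/2$ for every $j$ in the group. Therefore $L(m\gamma/8)(\gamma^2/12)\le1$, which gives $m\delta\le CL^{1/6}m^{2/3}$.

**Lower bound.** Let $w=\lfloor\min\{K,n,(HK)^{1/3}\}\rfloor$. Let $p$ be the equal mixture of a point mass at $0$, a point mass at $w$, and the uniform law on $\{0,\dots,w\}$.

For $1\le i\le w$, obtain $q_i$ by moving mass $\gamma=\frac16\sqrt{w/(HK)}\le1/(6w)$ from $i-1$ to $i$. Only channel $e_i$ is affected, and $D_{e_i}(p,q_i)\le3\gamma^2$. Take $L=H$ and $u_i=\mathbf 1\{x\ge i\}/\sqrt H$, and repeat each triple $\lfloor K/w\rfloor$ times. This is a star of size at least $K/2$ and margin $\frac16\sqrt{w/K}$. ∎
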